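# A LOWER BOUND FOR THE ITERATIVE CONDITIONAL ESTIMATION OF MULTIVARIATE GAUSSIAN MIXTURE MEANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pieczynski's convergence theorem for the iterative conditional estimation (ICE) starts from an unbiased estimator based on one complete observation, and leaves its choice to the user. We show that in a classical model every choice fails. The model is a mixture of at least twelve Gaussian densities in dimension at least two, with known weights, known common covariance and unknown means. For every such estimator of the means, and every open region however small, there is an open set of mixtures with distinct means in that region at which the true parameter is an unstable fixed point of the large-sample ICE iteration. No positive step size restores stability. The result is optimal in the dimension and in the number of observations. On the line the usual estimator is locally convergent near the origin, and in every dimension an estimator based on two observations is locally convergent at all distinct means.

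*Index Terms*—Iterative conditional estimation, Gaussian mixtures, unbiased estimation, instability

## 1. INTRODUCTION

ICE, introduced in [8], estimates a parameter from incomplete data by repeatedly taking the conditional expectation of a complete-data estimator. The freedom to choose that estimator is its main attraction. It is often used with vector observations, as in multisensor segmentation [5] and copula-based clustering [11].

A general consistency theorem is given in [9, 10]. It concerns averages of an unbiased estimator of one complete observation, and its essential hypothesis is the uniform convergence of an associated deterministic sequence. Proposition 2 of [9] asserts this hypothesis locally for univariate Gaussian mixture means, for one particular estimator and under a bound on the means. Related positive results rely on the likelihood: ICE coincides with the Expectation-Maximization (EM) method in suitable exponential families [3], and the imputation-consistency algorithm [7] uses estimators that target a Kullback–Leibler minimizer. The failures of EM found in [6] are due to wrong local maxima, while the true parameter remains attracting.

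One may hope to extend the local result of [9] to vector observations by tightening the bound on the means, damping the iteration, or changing the estimator. We prove that, with at least twelve components, no combination of these measures succeeds.

The proof has two parts. Letting two means collide shows that a stable estimator must belong to a small explicit family. Twelve means placed on two nearby curves then make every member of that family unstable. Replacing coalescing evaluations by differential functionals is a standard technique in interpolation [2] and in the study of flat limits of kernel matrices [1]. We borrow it here and apply it to a nonsymmetric matrix, whose determinant turns out to be negative.

## 2. INSTABILITY OF ICE

Let $X\in\{1,\dots,k\}$ have known probabilities $\alpha_i>0$. Given $X=i$, let $Y\in\mathbb R^d$ be Gaussian with mean $m_i$ and a known nonsingular covariance that does not depend on $i$. After a linear change of coordinates, this covariance is the identity. The parameter is $\theta=(m_1,\dots,m_k)$; using $(\alpha_im_i)_i$ as in [9] only rescales the iterates. We write
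$$f_z(y)=(2\pi)^{-d/2}e^{-|y-z|^2/2},\qquad p=\sum_i\alpha_if_{m_i},\qquad r_i=f_{m_i}/p .$$
The symbols $\nabla$ and $\partial$ applied to $f$ always refer to $z$.

Let $U\subset\mathbb R^d$ be nonempty and open, and let $\hat\theta(X,Y)$ be integrable and unbiased for every $\theta\in U^k$. Put
$$\psi(y,\theta)=E_\theta[\hat\theta\mid Y=y],\qquad \varphi(\theta,\theta')=E_\theta[\psi(Y,\theta')].$$
For a step size $\omega>0$ and i.i.d. observations $Y_1,\dots,Y_n$, the deterministic and the sample sequences are
$$\theta^{q+1}=(1-\omega)\theta^q+\omega\,\varphi(\theta,\theta^q),\tag{1}$$
$$\tilde\theta^{q+1}=(1-\omega)\tilde\theta^q+\frac{\omega}{n}\sum_{j=1}^n\psi(Y_j,\tilde\theta^q).\tag{2}$$
Ordinary ICE is $\omega=1$. Hypothesis (i) of the theorem in [9] is that (1), started at $\theta^0$, converges to $\theta$ uniformly in $\theta$.

**Theorem**

*Let $d\ge2$ and $k\ge12$, and let the weights, $U$ and $\hat\theta$ be arbitrary as above. There is a nonempty open set $O\subset U^k$ of parameters with pairwise distinct means such that, for every $\theta^0\in O$ and every $\omega>0$:*

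*(a) for $\theta=\theta^0$, the Jacobian of (1) at the fixed point $\theta$ has an eigenvalue with real part greater than $1$;*

*(b) there is no neighbourhood $V$ of $\theta^0$ such that (1), started at $\theta^0$, converges to $\theta$ uniformly for $\theta\in V$;*

*(c) there is a compact neighbourhood $\Omega$ of $\theta^0$ such that, for each $\theta\in\Omega$, $P_\theta$-almost surely for all large $n$, the sequence (2) leaves $\Omega$ from Lebesgue-almost every starting point in $\Omega$.*

*Proof.* We first describe all the estimators. Let $D(X,Y)=\hat\theta_i-1_{[X=i]}Y/\alpha_i$. Then
$$\sum_l\alpha_l\int D(l,y)f_{m_l}(y)\,dy=0\quad\text{on }U^k .$$
Each term depends on its own variable $m_l$, so it is constant on $U$. By completeness of the Gaussian location family, $D(l,\cdot)$ is constant almost everywhere. Thus there are vectors $C_{il}\in\mathbb R^d$ with
$$\psi_i=y\,r_i+\sum_lC_{il}\,r_l,\qquad \sum_lC_{il}=0 .\tag{3}$$
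The estimator of [9] corresponds to $C=0$.

The derivatives of $r_i$ in $\theta$ are bounded by polynomials in $|y|$, locally uniformly in $\theta$. Hence $\varphi$ is smooth. Differentiating $\varphi(\theta,\theta)=\theta$ shows that the Jacobian of (1) at $\theta$ is $I-\omega A(\theta)$, where $A$ has the $d\times d$ blocks
$$A_{ij}(\theta)=\alpha_j\int\psi_i\,(\nabla f_{m_j})^T\,dy .\tag{4}$$

Call $\theta$ *unstable* if $A(\theta)$ has an eigenvalue with negative real part. Translating or rotating the data, the parameter and the estimator together preserves unbiasedness and instability, so we may assume $0\in U$. Propositions 1 and 2 below then show that $U^k$ contains an unstable parameter. Instability is an open condition, and the parameters with distinct means form a dense open set. This gives $O$ and (a).

Now let $J=I-\omega A(\theta^0)$. Choose $\gamma>1$ smaller than the spectral radius of $J$ and different from the moduli of its eigenvalues. There are an invariant splitting $E_+\oplus E_-$ with $E_+\ne\{0\}$, a norm $\|x\|=\max(\|x_+\|,\|x_-\|)$, and $\eta>0$ such that
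$$\|Jx_+\|\ge(\gamma+\eta)\|x_+\|,\qquad \|Jx_-\|\le(\gamma-\eta)\|x_-\| .$$
Let $\Omega$ be a closed ball with centre $\theta^0$ and radius $\rho$ on which the derivative of the map (1) is within $\eta/2$ of $J$, for all $\theta\in\Omega$.

Consider any map whose derivative is within $\eta$ of $J$ on $\Omega$. If the difference $x$ of two points of $\Omega$ satisfies $\|x_+\|\ge\|x_-\|$, then the difference $x'$ of their images satisfies $\|x'_+\|\ge\gamma\|x\|\ge\|x'_-\|$. Therefore two orbits whose starting points differ by a nonzero vector of $E_+$ cannot both stay in $\Omega$.

For (b), take $\theta=\theta^0+x$ with $x\in E_+\setminus\{0\}$ small. The point $\theta$ is fixed by (1), so the orbit of $\theta^0$ leaves $\Omega$, at a first time $q(x)$. For $x=0$ this orbit is constant, so by continuity $q(x)\to\infty$ as $x\to0$. Since $\|\theta^{q(x)}-\theta\|\ge\rho-\|x\|$, uniform convergence is impossible.

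For (c), the uniform strong law of large numbers shows that, almost surely for large $n$, the derivative of the map (2) is within $\eta$ of $J$ on $\Omega$. The closed set of starting points whose orbits stay in $\Omega$ then meets each translate of $E_+$ at most once. By Fubini's theorem it is Lebesgue-null. ∎

## 3. ESTIMATORS THAT WITHSTAND A COLLISION OF MEANS

**Proposition 1**

*Let $k\ge3$ and $0\in U$. If $U^k$ contains no unstable parameter, then there are $b_1,\dots,b_k\in\mathbb R^d$ such that*
$$\psi_i=(y-B)\,r_i+\chi,\qquad B=\sum_lb_l,\qquad \chi=\sum_lb_l\,r_l .\tag{5}$$

*Proof.* Put $b_l=\sum_{j\ne l}\alpha_jC_{jl}/(1-\alpha_l)$. It suffices to prove that $C_{il}=b_l$ for $i\ne l$, because (3) then gives $C_{ii}=b_i-B$. Fix $i\ne l$, put $c=C_{il}-b_l$, and let $e$ be any unit vector, which we take as the first coordinate axis. We show that $c_1=0$.

For a small $\varepsilon>0$, let $\theta(t)$ be given by $m_l=\varepsilon e$, $m_i=te$, and $m_j=0$ otherwise. Let $A(t_1,t_2)$ be the matrix (4) with $\psi$ evaluated at $\theta(t_1)$ and the gradients evaluated at $\theta(t_2)$. Let $\sigma$ denote the elementary symmetric function of order $2d+1$ of the eigenvalues.

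For small $t$, the eigenvalues of $A(t,t)$ have nonnegative real parts. Hence $\det(xI+A(t,t))$ is a product of real polynomials with nonnegative coefficients, and $\sigma(A(t,t))\ge0$. On the other hand $A(t_1,0)$ has rank at most $2d$, so $\sigma(A(t_1,0))=0$ for all $t_1$. Thus $\sigma(A(t,t))$ has a minimum at $0$, and
$$\frac{d}{dt}\sigma(A(0,t))\Big|_{t=0}=\frac{d}{dt}\sigma(A(t,t))\Big|_{t=0}=0 .\tag{6}$$

At $\theta(0)$, put $u=f_0/p$ and $v=f_{\varepsilon e}/p$, and form the column $\xi=(yu,\,yv,\,v-u)\in\mathbb R^{2d+1}$. By (3), $\psi=P\xi$, where $P$ has the block rows $(I,0,C_{jl})$ for $j\ne l$ and $(0,I,C_{ll})$ for $j=l$. The two products of a pair of rectangular matrices have the same nonzero eigenvalues. Therefore
$$\sigma(A(0,t))=\det\int\xi\,\Big(\sum_{j\ne l}\alpha_j\nabla f_{m_j}^T,\ \ \alpha_l\nabla f_{m_l}^T,\ \ \sum_j\alpha_jC_{jl}\cdot\nabla f_{m_j}\Big)dy .$$
Column operations reduce the last entry of the row to
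$$\sum_{j\ne l}\alpha_j(C_{jl}-b_l)\cdot\nabla f_{m_j}=\alpha_i\,c\cdot(\nabla f_{te}-\nabla f_0).$$
So (6) gives
$$\det\int\xi\,\big(\nabla f_0^T,\ \nabla f_{\varepsilon e}^T,\ c\cdot\nabla\partial_1f_0\big)\,dy=0 .$$

The functions $u,v$ depend only on $y_1$. Integrating out the other coordinates makes this matrix block triangular, with determinant $\pm c_1\Delta\,\Gamma^{d-1}$. Here $\Gamma>0$ is the Gram determinant of $f_0,f_{\varepsilon e}$ in $L^2(dy/p)$, and $\Delta$ is the univariate determinant
$$\Delta=\det\int(yu,\ yv,\ v-u)^T(\partial f_0,\ \partial f_\varepsilon,\ \partial^2f_0)\,dy .$$

It remains to show that $\Delta\ne0$ for small $\varepsilon$. Adjoin the row function $1=(1-\alpha_l)u+\alpha_lv$ and the column function $f_0$. The determinant is unchanged, since the derivatives of $f$ integrate to zero. The row and column functions are now bases of
$$u\cdot\operatorname{span}\{1,\ y,\ e^{\varepsilon y},\ ye^{\varepsilon y}\}\qquad\text{and}\qquad f_0\cdot\operatorname{span}\{1,\ y,\ y^2,\ (y-\varepsilon)e^{\varepsilon y}\}.$$
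In the first span, take as a basis the divided differences of $z\mapsto e^{zy}$ at $0,0,\varepsilon,\varepsilon$. In the second, replace the last function by $\varepsilon^{-2}(y-\varepsilon)(e^{\varepsilon y}-1-\varepsilon y)$. As $\varepsilon\to0$, both bases tend to nonzero multiples of $1,y,y^2,y^3$, and $u\to1$. By dominated convergence, the pairing tends to the scalar product of $L^2(f_0)$ on polynomials of degree at most three. This is nondegenerate, so $\Delta\ne0$ and $c_1=0$. ∎

The estimators that remain differ from that of [9] only by a change of origin and by a function of $X$ added to all the components.

## 4. TWELVE MEANS ON TWO CURVES

**Proposition 2**

*Let $d\ge2$ and $k\ge12$, and let $\psi$ have the form (5). Then every neighbourhood of $(0,\dots,0)$ contains an unstable parameter.*

*Proof.* Rotate so that $B=(\beta,0,\dots,0)$, and place all the means in the plane of the first two coordinates. The first two components of $\psi_i$ then depend only on $(y_1,y_2)$. Thus $A$ is block triangular, and one diagonal block is the matrix of a planar model of the form (5).

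Next take $m_j=m_{12}$ for $j\ge12$. The subspace $\{x:x_j=x_{12}\text{ for }j\ge12\}$ is invariant under $A$. On it, $A$ is the matrix of the model in which these components are merged, their $\alpha_j$ and their $b_j$ being added. We may therefore assume $d=2$ and $k=12$.

Write $z=(s,t)$, and define near $t=0$
$$g(t)=1+4t^3+t^5,\qquad h=g^{-1/3},\qquad z_\pm(t)=(\pm a\,h(t),\ t).$$
The means $m_1,\dots,m_6$ and $m_7,\dots,m_{12}$ are respectively
$$z_+(j\tau)\quad\text{and}\quad z_-(j\tau),\qquad j=0,\dots,5 .\tag{7}$$
We show that $\det A<0$ when $a>0$ is small and $\tau>0$ is small depending on $a$. The real matrix $A$ then has a negative eigenvalue.

All limits under the integral sign below follow from dominated convergence. Indeed, for bounded $z$ and bounded means, each $z$-derivative of $f_z(y)$ is $O(f_0(y)e^{c|y|})$, and $1/p(y)=O(e^{c|y|}/f_0(y))$, for some constant $c$.

*Step 1: freedom in the choice of basis.* Let $G(z)=\exp(|z|^2/2-\beta s)$. Then $\nabla(Gf)=G\,(y-B)f$. For fixed $y$, the vector field $z\mapsto\nabla(Gf)/p+G\chi$ therefore takes the value $G(m_i)\psi_i$ at $m_i$.

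For linear functionals $\ell_1,\dots,\ell_{24}$ on smooth vector fields of $z$, define
$$M_{\mu\nu}=\int\ell_\mu\Big(\frac{\nabla(Gf)}{p}+G\chi\Big)\,\ell_\nu(\nabla f)\,dy .\tag{8}$$
When the $\ell_\mu$ evaluate the two components of a field at the twelve means, $\det M$ is a positive multiple of $\det A$. A change of basis among the $\ell_\mu$ multiplies $\det M$ by a nonzero square, so it preserves the sign.

*Step 2: the limit $\tau\to0$.* For a field $V=(V_1,V_2)$, put $N_\pm(t)=V_1(z_\pm(t))$ and $T_\pm(t)=V(z_\pm(t))\cdot z_\pm'(t)$, and
$$N^e=\frac{N_++N_-}{2},\quad N^o=\frac{N_+-N_-}{4ah},\quad T^e=\frac{T_++T_-}{2},\quad T^o=\frac{T_+-T_-}{2a}.$$
The values of these four functions at $t$ determine $V(z_+(t))$ and $V(z_-(t))$. We may thus take as a basis their divided differences of orders $0,\dots,5$ at the nodes $0,\tau,\dots,5\tau$.

As $\tau\to0$, these tend to the Taylor coefficients at $0$, denoted $[t^j]$, $0\le j\le5$. At the same time $p$ and $\chi$ tend to
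$$p_a=\alpha_+f_{(a,0)}+\alpha_-f_{(-a,0)},\qquad \chi_a=\big(b_+f_{(a,0)}+b_-f_{(-a,0)}\big)/p_a,$$
where $\alpha_\pm$ and $b_\pm$ are the sums over each curve.

We make one more invertible change of basis. For $j\le4$, replace $[t^j]T^o$ by $[t^j]R$, where
$$R=\frac{(hN^e)'-T^o}{2a^2}.$$
From now on, $\ell_1=[t^0]N^e,\ \ell_2,\dots,\ell_{24}$ are the resulting functionals, and $M_a$ is the matrix (8) formed with them, $p_a$ and $\chi_a$. It suffices to prove that $\det M_a<0$ for small $a$.

*Step 3: the limit $a\to0$ on gradients.* The estimates here hold together with their $t$-derivatives up to order five. Their constants depend only on bounds for finitely many derivatives of the field near $0$.

For a general field, $N^e,N^o,T^e,T^o$ are $O(1)$. Hence $\ell_\mu(V)=O(a^{-2})$ for all $\mu$, and $\ell_1(V)=O(1)$.

For $V=\nabla F$, we have $T_\pm=(F\circ z_\pm)'$. With $F_i(t)=[s^i]F(s,t)$, Taylor's formula gives
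$$N^e=F_1+3a^2h^2F_3+O(a^4),\qquad N^o=F_2+O(a^2),$$
$$T^e=F_0'+O(a^2),\qquad T^o=(hF_1+a^2h^3F_3)'+O(a^4).$$
Consequently $R=(F_3/g)'+O(a^2)$. So the functionals $L_\mu(F)=\ell_\mu(\nabla F)$ have limits $L_\mu^0$. Since $h(0)=1$, these limits are, up to an invertible change of basis, the following $6+7+6+5$ functionals:
$$\begin{aligned}&[t^j]F_0\quad(1\le j\le6),&\qquad&[t^j]F_1\quad(0\le j\le6),\\&[t^j]F_2\quad(0\le j\le5),&&[t^j](F_3/g)\quad(1\le j\le5).\end{aligned}\tag{9}$$

*Step 4: removal of $\chi_a$.* The field $G\chi_a$ need not be a gradient, so it requires a separate argument. Define $c_0,\kappa\in\mathbb R^2$ by
$$b_\pm=\alpha_\pm c_0\pm G(\pm a,0)\,\kappa .$$
These vectors remain bounded, because $\alpha_+G(-a,0)+\alpha_-G(a,0)\to1$. With $D(F)=F(a,0)-F(-a,0)$, we have
$$\chi_a=c_0+\kappa\,D(Gf)/p_a .$$
The constant $c_0$ contributes nothing to (8), since $\int\ell_\nu(\nabla f)\,dy=0$. Putting $\lambda_\mu=\ell_\mu(G\kappa)$, we obtain
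$$(M_a)_{\mu\nu}=\int(L_\mu+\lambda_\mu D)(Gf)\;L_\nu(f)\,\frac{dy}{p_a},$$
where $\lambda_\mu=O(a^{-2})$ and $\lambda_1=O(1)$.

Now $L_1(F)$ is the average of $\partial_sF(a,0)$ and $\partial_sF(-a,0)$. The trapezoidal rule thus gives $D=2aL_1+a^3D_a$, where $D_a(F)$ is bounded in terms of $\partial_s^3F$. Write $L$ and $\lambda$ as columns, and let $e_1$ be the first basis vector of $\mathbb R^{24}$. Then
$$L+\lambda D=(I+2a\lambda e_1^T)\Big(L+\frac{a^3\lambda}{1+2a\lambda_1}\,D_a\Big).$$
The first factor has determinant $1+2a\lambda_1\to1$. The second tends to $L^0$, because $a^3\lambda=O(a)$. Therefore
$$\det M_a\to\det Q,\qquad Q_{\mu\nu}=\int L^0_\mu(Gf)\,L^0_\nu(f)\,\frac{dy}{f_0}.$$

*Step 5: the sign of $\det Q$.* We use the basis (9). Since $\int f_zf_{z'}/f_0\,dy=e^{z\cdot z'}$, the entries of $Q$ are obtained by applying one functional in $z=(s,t)$ and one in $z'=(s',t')$ to
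$$e^{s^2/2-\beta s+ss'}\;e^{t^2/2+tt'} .$$
The coefficient of $s^is'^{\,i'}$ in the first factor is $0$ for $i<i'$ and $1/i!$ for $i=i'$. Hence $Q$ is block triangular with respect to the four groups in (9), and its diagonal blocks do not involve $\beta$. They are positive multiples of restrictions of the bilinear form
$$K([t^j],[t^{j'}])=\frac1{j'!}\,[t^{j-j'}]e^{t^2/2},$$
which vanishes for $j<j'$. The first three blocks are triangular with positive diagonal.

The last group is a basis of the combinations of $[t^0],\dots,[t^5]$ that vanish on $g$. Regard $K$ as a $6\times6$ matrix and $g$ as its coefficient vector. Choose an invertible matrix $P$ whose first five columns are this basis and whose sixth column has scalar product $1$ with $g$. Then the last diagonal entry of $(P^TKP)^{-1}$ is $g^TK^{-1}g$. By the cofactor formula, the restriction of $K$ has determinant
$$(\det P)^2\,\det K\cdot g^TK^{-1}g .$$

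The matrix $K$ is the matrix of multiplication by $e^{t^2/2}$ modulo $t^6$, multiplied on the right by $\operatorname{diag}(1/j!)$. Thus $\det K>0$, and
$$g^TK^{-1}g=\sum_{j=0}^5j!\;[t^j]g\cdot[t^j]\big(e^{-t^2/2}g\big)=1+3!\cdot4\cdot4+5!\cdot1\cdot(1-2)=-23 .$$
So $\det Q<0$. ∎

The means (7) are close together, and we claim no lower bound on the speed at which ICE moves away from them. When the means are unrestricted, the instability can be arbitrarily strong and needs only two components.

**Proposition 3**

*Let $d\ge1$ and $k\ge2$, and suppose that some weight $\alpha_l$ is less than $1/2$. For every estimator (3), the trace of $A$ is unbounded below on $(\mathbb R^d)^k$.*

*Proof.* Let $e$ be the first coordinate vector, and take $m_l=(t+1)e$ and $m_j=(t-1)e$ for $j\ne l$. Translating $y$ and all the means by $te$ adds $te\,r_i$ to $\psi_i$. By (4) and an integration by parts, $\operatorname{tr}A$ is affine in $t$, with slope
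$$\int_{\mathbb R}w'(y)\,(f_1-f_{-1})(y)\,dy=\int_0^\infty\big(w'(y)-w'(-y)\big)(f_1-f_{-1})(y)\,dy .$$
Here $f_{\pm1}$ are univariate, and $w=\alpha_lr_l$ at $t=0$ is a logistic function of the first coordinate. Its derivative is a strictly decreasing function of the distance to $\frac12\log((1-\alpha_l)/\alpha_l)>0$. The slope is therefore positive, and we let $t\to-\infty$. ∎

For $d=1$ and $k=2$, these unstable means are negative, so they satisfy the condition $m_i^3<6\sigma_i^3\sqrt{2\pi}$ of [9]. The proof of part (b) of the theorem applies to any unstable parameter. Proposition 2 of [9] therefore does not hold as printed, and we do not use it.

## 5. ICE AND EM

The iteration with $C=0$ is identified with EM in Section 5 of [9]. The two methods use the same weighted sum of the observations. However, ICE divides it by $n\alpha_i$, whereas EM divides it by the sum of the posterior probabilities of class $i$. The next result shows that a second observation is enough to imitate this normalization. It also shows that the assumption $d\ge2$ in the theorem is necessary.

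**Proposition 4**

*Let $\omega=1$, and let $\theta^0$ have distinct means. In each of the following cases, the deterministic ICE sequence started at $\theta^0$ converges to $\theta$ geometrically, uniformly for $\theta$ in a neighbourhood of $\theta^0$:*

*(a) $d$ and $k$ are arbitrary, the observations are grouped in pairs, and ICE uses the unbiased estimator*
$$\hat\theta_i=\frac{1_{[X_1=i]}Y_1}{\alpha_i}\Big(2-\frac{1_{[X_2=i]}}{\alpha_i}\Big);$$

*(b) $d=1$, $k$ is arbitrary, $C=0$, and the means of $\theta^0$ lie in $[-1,1]$.*

*Proof.* It suffices to find a norm in which $\|I-A(\theta^0)\|<1$. By continuity, $\varphi(\theta,\cdot)$ then contracts a ball of fixed radius around $\theta$, uniformly for $\theta$ near $\theta^0$. We use the scalar product $\langle x,x'\rangle=\sum_i\alpha_i\,x_i\cdot x_i'$.

(a) By independence,
$$\varphi_i(\theta,\theta')=E_\theta[Yr_i(Y,\theta')]\,\big(2-E_\theta[r_i(Y,\theta')]\big).$$
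As before, $A$ is the derivative in $\theta$ at $\theta'=\theta$. Thus $A_{ij}=\alpha_j\int\nabla f_{m_i}\nabla f_{m_j}^T\,dy/p$, and $I-A$ is the classical rate matrix of EM [4]. The matrix $A$ is self-adjoint, and
$$\langle x,Ax\rangle=E\big[\big(E[x_X\cdot(Y-m_X)\mid Y]\big)^2\big]\le\|x\|^2 .$$
For distinct means, the components of the $\nabla f_{m_i}$ are linearly independent, so this form is positive definite. Hence $\|I-A\|<1$.

(b) For $x\ne0$, put $u=\sum_i\alpha_ix_ir_i\not\equiv0$ and $W_j=y(y-m_j)\ge-1/4$. The adjoint of $A$ is given by
$$(A^*x)_j=\int uW_jf_{m_j}\,dy=\int(yu)'f_{m_j}\,dy .$$
Integrating by parts,
$$2\langle x,A^*x\rangle=2\int(yu)'u\,p\,dy=\int u^2(p-yp')\,dy=\sum_j\alpha_j\int u^2(1+W_j)f_{m_j}\,dy .$$
Let $Z$ be standard Gaussian. Using $\int W_jf_{m_j}\,dy=1$ and the symmetry of $Z$, we find
$$\int\frac{W_j^2}{1+W_j}f_{m_j}\,dy=E\,\frac1{1+Z^2+m_jZ}=E\,\frac{1+Z^2}{(1+Z^2)^2-m_j^2Z^2}<1 .$$
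The Cauchy–Schwarz inequality now gives $(A^*x)_j^2<\int u^2(1+W_j)f_{m_j}\,dy$. Therefore $\|A^*x\|^2<2\langle x,A^*x\rangle$, that is, $\|x-A^*x\|<\|x\|$. ∎

The positive definite form in (a) is the Fisher information of $Y$. The model is thus regular at every point of the set $O$ in the theorem, and EM is locally stable there. The instability comes from the restriction to one observation per term, and not from a lack of local identifiability.

## 6. CONCLUSION

For the means of at least twelve Gaussian components in dimension at least two, with known weights and known common covariance, no unbiased estimator based on one observation makes ICE locally stable for all distinct means in a given open region. This holds for every region and every positive step size. Two observations per term are thus necessary, and they are also sufficient. We do not know whether twelve is the smallest number of components for which the theorem holds.
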